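# A Separable Objective That Is Harder than the Product of Its Parts for Weak-Noise Anisotropic Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic consensus-based optimization (CBO) decouples in the mean-field limit when the objective is additively separable. Bonandin, Riedl and Veneruso concluded from this that the required number of particles is exponential only in the intrinsic dimension $\mathbf d$, and not in the ambient dimension $D$. We give an example for which the exponent is instead the geometric mean $\sqrt{D\mathbf d}$, up to a factor $\log D$. It is the sum of a parabola and one $\mathbf d$-dimensional well, with $C\log^2D\le\mathbf d\le D/2$. We fix the step size $\Delta t$, a drift $\lambda$ and a noise level $\sigma^2<\lambda(1-\lambda\Delta t)$, and start from a Gaussian with a large constant offset. With at most $\exp(c\sqrt{D\mathbf d})$ particles, the algorithm stays away from the minimizer forever with probability at least $9/10$. This holds for every constant weight parameter $\alpha$ and every deterministic schedule bounded by $D^{10}$. Conversely, a schedule tailored to the example succeeds with $\exp(C\sqrt{D\mathbf d}\log D)$ particles. For $\mathbf d\approx\sqrt D$, the sum therefore needs more particles than any fixed power of the product of the numbers needed by its two parts.

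**Keywords:** global optimization, consensus-based optimization, additively separable functions, anisotropic diffusion, curse of dimensionality, lower bounds

**AMS subject classifications:** 65K10, 90C26, 90C56, 65C35

## 1 Introduction

Minimizing a nonconvex function of $D$ variables takes, in the worst case, a number of evaluations exponential in $D$. To do better, an algorithm has to use structure. A basic instance is *additive separability*, where the objective is a sum of components acting on disjoint blocks of coordinates. The size $\mathbf d$ of the largest block is the *intrinsic dimension*. If the components are minimized one at a time, their costs simply add. It is natural to ask how close a method comes to this when it is not told the decomposition.

We study this question for consensus-based optimization (CBO) [13] with the anisotropic noise of [5]. Given an objective $\mathcal E$ and parameters $\lambda,\sigma,\Delta t>0$, the method draws $N$ independent particles $X^i_0\sim\rho_0$ and iterates

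$$X^i_{h+1}=X^i_h-\lambda\Delta t\,(X^i_h-m_h)+\sigma\sqrt{\Delta t}\;\xi^i_h\odot(X^i_h-m_h). \tag{1}$$

The $\xi^i_h$ are independent standard Gaussian vectors, $\odot$ is the entrywise product, and the consensus point is

$$m_h=\sum_{i=1}^Nw^i_hX^i_h,\qquad w^i_h=\frac{\exp(-\alpha_h\mathcal E(X^i_h))}{\sum_l\exp(-\alpha_h\mathcal E(X^l_h))}. \tag{2}$$

The output after $H$ steps is $\widehat X_H=\frac1N\sum_iX^i_H$. We call the schedule $(\alpha_h)\subset[0,\infty)$ *admissible* if it is deterministic and is either constant or bounded by $D^{10}$. It may be tuned with full knowledge of the problem.

Bonandin, Riedl and Veneruso [4] proved that, for a separable objective and a product initial law, the mean-field limit of (1) splits into independent dynamics on the blocks. It therefore converges as soon as $\alpha$ exceeds a threshold set by the least tractable component. Combining this with the particle approximation of [3], they concluded that $N$ has to be exponential in $\mathbf d$ but not in $D$ [4, Remark 3.10].

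### 1.1 Contributions and main result

We show that a finite swarm can behave very differently, because all components share the single weight vector (2). Write $x=(y,z)\in\mathbb R^n\times\mathbb R^{\mathbf d}$ with $D=n+\mathbf d$, and consider

$$\mathcal E_{n,\mathbf d}(y,z)=|y|^2+g(z),\qquad g(z)=\min\{1,\|z\|_\infty\},\qquad\rho_0=\mathcal N(\mu\mathbf 1,I_D). \tag{3}$$

The minimizer is $x^*=0$. We call the two summands the *parabola* and the *well*, and we allow either to be absent. Let $N^*(n,\mathbf d)$ be the least $N$ for which some admissible schedule and some $H$ give $\|\widehat X_H-x^*\|_\infty\le1$ with probability at least $1/2$.

The following statement summarizes Theorems 3.1 and 3.2.

**Theorem 1.1.** *Fix $\lambda,\sigma,\Delta t>0$ with $\sigma^2<\lambda(1-\lambda\Delta t)$, and fix a sufficiently large $\mu$. There are constants $c,C>0$, depending only on these parameters, such that the following holds for all large $D=n+\mathbf d$.*

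*(i) If $C\log^2D\le\mathbf d\le D/2$, then*
$$c\sqrt{D\mathbf d}\;\le\;\log N^*(n,\mathbf d)\;\le\;C\sqrt{D\mathbf d}\,\log D.$$

*(ii) If $\mathbf d=\lceil\sqrt D\rceil$, then*
$$N^*(n,0)\cdot N^*(0,\mathbf d)\le\exp\big(CD^{1/2}\log^2D\big),\qquad\text{whereas}\qquad N^*(n,\mathbf d)\ge\exp\big(cD^{3/4}\big).$$

**Remark 1.2 (Origin of the exponent).** Two time scales compete.

1. The swarm needs at least order $D/\log N$ steps to descend the parabola. During this time the parabola offers a unit of energy far more cheaply than the well does. Particles inside the well then receive almost no weight, however large $\alpha$ is.
2. While the weights ignore the well, the swarm contracts in the $z$-coordinates. After order $(\log N)/\mathbf d$ steps, no particle can reach the well any more.

The well is lost if the second time is the shorter one, that is, if $\log^2N\lesssim D\mathbf d$.

To our knowledge, no earlier result for CBO shows that separate components obstruct each other in this way. The closest statements compare as follows.

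- The mean-field results [4, Theorems 3.3 and 3.5] are not affected. The complexity conclusion drawn from them fails in the regime of Theorem 1.1: for polylogarithmic $\mathbf d$ it predicts quasi-polynomially many particles, while $\exp(c\sqrt D)$ are necessary. Theorem 1.1 keeps $\Delta t$ fixed. The vanishing step sizes of [4, Corollary 3.9] are treated in Remark 3.4.
- Fiedler and Roith [10] build on that conclusion. They also note that the separation is exact only in the mean-field limit, and find that running CBO on each component separately is often more efficient in experiments [10, Remark 7]. Part (ii) proves such a gap and shows that it can be superpolynomial.

### 1.2 Organization

Section 2 discusses the assumptions and collects elementary estimates. Section 3 gives the detailed statements and derives the lower bound from three propositions. Section 4 proves these propositions and the upper bound. Section 5 concludes.

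### 1.3 Related work on finite populations

Mean-field convergence of anisotropic CBO for general objectives is proved in [11]. The uniform-in-time particle approximation of [12] has no explicit dimension dependence, but it requires a bounded objective and depends on its oscillation. The authors of [15] observe a factor in their mean-field constant that is exponential in certain moments, and they give a construction attaining that factor. These works concern approximation estimates and do not show that the algorithm fails.

The degeneracy of importance weights in high dimension is classical [1, 6]. For product measures it suggests that the sample sizes of the components multiply. Theorem 1.1(ii) exceeds this prediction, because the loss accumulates over time.

The mechanism of Remark 1.2 resembles *domino convergence* in genetic algorithms, where weakly selected variables lose their diversity while others are being optimized [14]. Doerr, Sudholt and Witt [9] showed that a simple evolutionary algorithm may optimize the components of a separable function sequentially. We use no results from these two works.

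Our proofs borrow the relative deviation inequalities of Vapnik and Chervonenkis [7], an inequality from the theory of self-normalized martingales [2], and the truncation argument of Chatterjee and Diaconis [6].

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. We split $X^i_h=(Y^i_h,Z^i_h)$, $m_h=(m^y_h,m^z_h)$ and $\xi^i_h=(\xi^{i,y}_h,\xi^{i,z}_h)$. A hat denotes the average over $i=1,\dots,N$. Unless stated otherwise, $c,C>0$ depend only on $\lambda,\sigma,\Delta t,\mu$ and may change from line to line, and $D$ is sufficiently large in terms of these four parameters.

## 2 Assumptions on the objective and the hyperparameters

### 2.1 The objective and its components

The function (3) has $n$ components $v\mapsto v^2$ and one component $g$. Each satisfies the regularity conditions [4, Assumption 2.6] with all constants equal to $1$. Each also satisfies the tractability conditions [4, Assumption 2.10] with $\eta_\ell=R_{0,\ell}=1$, $\mathcal E_{\infty,\ell}=1/2$ and $\nu_\ell\in\{1/2,1\}$. The blocks are aligned with the coordinate axes, and $\rho_0$ is a product measure of full support.

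Since $g$ is bounded and the parabola is not, the sum meets neither alternative of the global growth condition W3 in [4, Assumption 2.5]. Remark 4.3 shows that this does not matter for the lower bound.

### 2.2 The hyperparameters

The following is assumed throughout.

**Assumption 2.1.** *We have $\mu\ge3$ and $\gamma:=1-\lambda\Delta t-\sigma^2/\lambda>0$.*

Set
$$a=1-\lambda\Delta t,\qquad b=\sigma\sqrt{\Delta t},\qquad\theta=a^2+2b^2,\qquad\beta=\theta^{1/4}.$$
Then $a\in(0,1)$ and
$$a(1-a)-b^2=\gamma(1-a),\qquad b^2\le\min\{1-a,\tfrac14\},\qquad1-\theta\ge2\gamma(1-a)>0. \tag{4}$$
The update (1) reads
$$X^i_{h+1}=(a+b\xi^i_h)\odot X^i_h+(1-a-b\xi^i_h)\odot m_h. \tag{5}$$

### 2.3 Elementary estimates

We repeatedly use Chebyshev's association inequality: reweighting a random variable by a nonincreasing function does not increase the mean of a nondecreasing function of it. For instance, since $0\le g\le1$,
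$$\sum_iw^i_h|Y^i_h|^2\le\overline E_h+1,\qquad\text{where }\overline E_h:=\frac1N\sum_i|Y^i_h|^2. \tag{6}$$

Let $\Omega_0$ be the event that all entries of all $X^i_0-\mu\mathbf 1$ and all $\xi^i_h$ with $h\le D$ have modulus at most $D$. If $\log N\le D^{3/2}$, a union bound gives $\mathbb P(\Omega_0)\ge0.99$. On $\Omega_0$ the entries of both multipliers in (5) have modulus at most $D$, and hence
$$\max_i|X^i_h|\le D^{2(h+1)}\qquad\text{for }h\le D. \tag{7}$$

**Lemma 2.2.** *Let $|x^i|\le B$ and $|x^i-\tilde x^i|\le\delta\le1$ for all $i$, and suppose $\alpha\delta(B+1)\le1$. Let $w,\tilde w$ be the weights (2) of the two configurations for $\mathcal E=\mathcal E_{n,\mathbf d}$, where $\mathbf d=0$ is allowed. Then $|\mathcal E(x^i)-\mathcal E(\tilde x^i)|\le2\delta(|x^i|+1)$ and*
$$\|w-\tilde w\|_1\le C\alpha\delta(B+1),\qquad\Big|\sum_iw^ix^i-\sum_i\tilde w^i\tilde x^i\Big|\le\delta+C\alpha\delta\Big(1+\sum_iw^i|x^i|^2\Big).$$

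*Proof.* The first bound is immediate. It gives $e_i:=\alpha|\mathcal E(x^i)-\mathcal E(\tilde x^i)|\le2$, and therefore $|\tilde w^i-w^i|\le Cw^i(e_i+\sum_lw^le_l)$. Sum this over $i$, once as it stands and once against $|x^i|$. ∎

## 3 Discussion of the main result

We now state the two halves of the main result in detail.

**Theorem 3.1 (Lower bound).** *Under Assumption 2.1, there is $\mu_0=\mu_0(\theta)$ such that for each $\mu\ge\mu_0$ there are $c_*,C_*>0$ with the following property. Let $D$ be large, $C_*\log^2D\le\mathbf d\le D/2$ and $N\le\exp(c_*\sqrt{D\mathbf d})$. Then, for problem (3) and every admissible schedule,*
$$\mathbb P\big(\|\widehat X_h\|_\infty\ge\mu/2\ \text{ and }\ \|m_h\|_\infty\ge\mu/2\ \text{ for all }h\ge0\big)\ge9/10.$$

**Theorem 3.2 (Upper bound).** *Under Assumption 2.1, let $D$ be large, $0\le\mathbf d\le D$ and $\mathbf d'=\mathbf d+\log^2D$. For problem (3) there are a deterministic schedule with values in $[0,D^9]$ and numbers*
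$$H\le C\sqrt{D/\mathbf d'}\,\log D,\qquad N\le\exp\big(C\sqrt{D\mathbf d'}\,\log D\big)$$
*such that $\|\widehat X_H\|_\infty\le1/D$ with probability at least $9/10$.*

These give Theorem 1.1(i) and the lower bound in (ii). For the upper bound in (ii), apply Theorem 3.2 to $\mathcal E_{n,0}$ and to $\mathcal E_{0,\mathbf d}$ in their own ambient dimensions.

**A reference particle.** We add a particle $X^0$ with $X^0_0=\mu\mathbf 1$, zero noise and zero weight. It does not influence the others, and it obeys (7). Write $(U^i_h,V^i_h)=X^i_h-X^0_h$ and $(u_h,v_h)=m_h-X^0_h$. Then
$$Y^0_{h+1}=Y^0_h+(1-a)u_h,\qquad U^i_{h+1}=aU^i_h+b\,\xi^{i,y}_h\odot(U^i_h-u_h), \tag{8}$$
and the same equations hold for $Z^0,V^i,v$. For $i\ge1$, the vectors $U^i_0,V^i_0$ are standard Gaussian.

**Proof strategy.** The difficulty in Theorem 3.1 is that many particles do visit the well. They perturb the weights, and the perturbation may be amplified at every step, so the weights are not independent of the noise in the $z$-coordinates. We therefore compare the weights at step $h$ with surrogate weights, obtained by switching the well off at a step of order $h/\log D$. This step is early enough for the $z$-coordinates to forget their past. It is also late enough for the remaining perturbations to be negligible, provided $\mathbf d\ge C_*\log^2D$.

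### 3.1 The parabola

**Proposition 3.3 (Speed limit).** *Let $n\ge1$ and $\mathbf d\ge0$, and let the schedule be arbitrary. The following holds with constants depending only on $\gamma$ and $\mu$.*

*(i) If $\lambda H\Delta t\le n$, then*
$$\mathbb E\big|n^{-1}\langle\mathbf 1,\widehat Y_H\rangle-\mu\big|\le C\sqrt{(1+\lambda H\Delta t)\log(3N)/n}.$$

*(ii) There are $c_1,C_1>0$ such that, if $(H+1)\log(3N)\le c_1n$, then with probability at least $0.97$ we have $\overline E_h\le C_1n$ for all $h\le n$, and $\min_{i\ge1}|Y^i_h|^2\ge3n$ for all $h\le H$.*

**Remark 3.4 (Vanishing step sizes).** Take the fully separable objective $|x|^2$ and $\sigma^2<\lambda$. By (i), reaching $\|\widehat X_H\|_\infty\le1$ with probability $1/2$ at time $T=H\Delta t$ requires
$$\log(3N)\ge cD/(1+\lambda T),$$
uniformly in $\alpha$ and in small $\Delta t$. The choices $\varepsilon_{\rm total}=1$, $\delta_1=1/(10D)$ and $\delta_2=1/10$ in [4, Corollary 3.9] permit $T=O(\log D)$ and $N=\lceil80\,C_{\rm MFA}\rceil$. At this horizon the constant $C_{\rm MFA}$ must therefore be at least $\exp(cD/\log D)$. This is compatible with the inequality in [4, Theorem 3.8], where the constant may depend on $\rho_0$. It rules out reading the constant as dimension-free.

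The next result says that, while the parabola is unfinished, one unit of energy changes the rank of a particle only moderately. Let
$$\mathsf n_h(E)=\#\{i\ge1:|Y^i_h|^2\le E\}.$$

**Proposition 3.5 (Growth of the level counts).** *Let $N\le e^D$ and $(H+1)\log(3N)\le c_1n$. With probability at least $0.96$, the conclusions of Proposition 3.3(ii) hold and*
$$\mathsf n_h(E+1)\le D^{10(h+1)}\max\{1,\mathsf n_h(E)\}\qquad\text{for all }h\le H,\ E\in\mathbb R.$$

### 3.2 The well

Fix an integer $0\le H_*\le D$ and put
$$\Lambda=\Big\lceil\frac{20\log D}{\log(1/\theta)}\Big\rceil,\qquad s(h)=\min\{\lfloor h/\Lambda\rfloor,H_*\},\qquad\pi_h=\beta^{\mathbf d(h+1)/4}.$$
For $s\ge0$, let $(\widetilde Y^{(s)}_j)_{j\ge s}$ be the CBO system for the parabola alone, started at step $s$ from $(Y^i_s)_i$, with the same schedule and the same noise $\xi^{i,y}_j$.

Let $\tilde w_h$ be the weight vector of $\widetilde Y^{(s(h))}_h$. Let $\operatorname{rk}_h(i)\in\{1,\dots,N\}$ be the rank of particle $i$ in that configuration by increasing energy, with ties broken by index. Finally, set
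$$\mathcal I_h=\{i\ge1:\|Z^i_h\|_\infty<1\},\qquad r_h=m^z_h-\sum_i\tilde w^i_hZ^i_h,\qquad\tau=\inf\{h:|r_h|>\theta^h\}.$$
Thus $\mathcal I_h$ is the set of particles inside the well, and $\tau$ is the first step at which the surrogate weights are inaccurate.

**Proposition 3.6 (Visits to the well).** *There is $\mu_0=\mu_0(\theta)$ such that the following holds for $\mu\ge\mu_0$, $N\le e^D$ and $\mathbf d\ge\log^2D$. With probability at least $0.97$, the event $\Omega_0$ occurs and*

*(i) $\|m^z_h\|_\infty\ge\mu/2$ and $\|\widehat Z_h\|_\infty\ge\mu/2$ for all $h<\tau$;*

*(ii) $\sum_{i\in\mathcal I_h}1/\operatorname{rk}_h(i)\le\pi_h$ for all finite $h\le\tau$.*

### 3.3 Proof of Theorem 3.1

Choose $H_*=\lfloor4\log N/(\mathbf d\log(1/\beta))\rfloor$, so that $\pi_h<1/N$ for $h\ge H_*$. If $c_*$ is small and $C_*$ is large, then $N\le e^D$ and
$$(H_*+1)\log(3N)\le c_1n,\qquad\Lambda H_*\le n,\qquad\pi_hD^{30(h+1)}\le D^{-100\Lambda(h+1)}\ \text{ for all }h. \tag{9}$$
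We work on the intersection of the events of Proposition 3.5, with $H=H_*$, and of Proposition 3.6. It has probability at least $0.93$. By Proposition 3.6(i), it suffices to show that $\tau=\infty$ there.

Let $w^{\circ,i}_h\propto\exp(-\alpha_h|Y^i_h|^2)$ be the weights of the true configuration for the parabola alone, and let
$$\epsilon_h=e^{\alpha_h}\sum_{i\in\mathcal I_h}w^{\circ,i}_h.$$
The vector $w_h$ arises from $w^\circ_h$ by multiplying the entries in $\mathcal I_h$ by factors in $[1,e^{\alpha_h}]$ and renormalizing. Hence
$$\|w_h-w^\circ_h\|_1\le2\epsilon_h. \tag{10}$$
With $K=\max\{D^{10},\sup_h\alpha_h\}$, we prove by induction on $h$ that
$$\tau>h\qquad\text{and}\qquad\epsilon_h\le K^{-10\Lambda(h+1)}. \tag{11}$$

Assume (11) at all earlier steps and write $s=s(h)$. Then $\tau\ge h$, so Proposition 3.6(ii) applies up to step $h$. In particular, $\mathcal I_j=\emptyset$ for $H_*\le j\le h$.

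If $s=H_*$, the surrogate and the true system therefore coincide from step $s$ to step $h$. Then $r_h=0$ and $\epsilon_h=0$, which gives (11). From now on let $s<H_*$, so that $h+1\le\Lambda(s+1)\le n$.

*Step 1: the surrogate is accurate.* Let $\delta_j=\max_i|Y^i_j-\widetilde Y^{(s),i}_j|$ and $B=D^{2(h+1)}$. For $s\le j<h$, the induction hypothesis gives $\epsilon_j\le K^{-10(h+1)}$. Moreover, $\sum_iw^{\circ,i}_j|Y^i_j|^2\le\overline E_j\le C_1n$. As long as $\delta_j\le K^{-6(h+1)}$, Lemma 2.2 applies, and together with (5), (7) and (10) it yields
$$\delta_{j+1}\le D\big(\delta_j+K^2\delta_j+2\epsilon_jB\big)\le K^3\delta_j+K^{-9(h+1)}.$$
Since $\delta_s=0$, we obtain $\delta_j\le K^{3(j-s)-9(h+1)}\le K^{-6(h+1)}$ for all $s\le j\le h$. One more application of Lemma 2.2 gives
$$\max_i\big||Y^i_h|^2-|\widetilde Y^{(s),i}_h|^2\big|\le\tfrac12,\qquad\|w^\circ_h-\tilde w_h\|_1\le K^{-4(h+1)}. \tag{12}$$

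*Step 2: the well receives little weight.* If $h\ge H_*$, then $\epsilon_h=0$. Let $h<H_*$, and let $\mathsf n^{\mathcal I}_h(E)$ count the $i\in\mathcal I_h$ with $|Y^i_h|^2\le E$.

By (12), each such particle has rank at most $\mathsf n_h(E+1)$. Proposition 3.6(ii) thus gives $\mathsf n^{\mathcal I}_h(E)\le\pi_h\mathsf n_h(E+1)$. Using Proposition 3.5 three times, and then (9), we get
$$\mathsf n^{\mathcal I}_h(E+2)\le\pi_h\mathsf n_h(E+3)\le D^{-100\Lambda(h+1)}\max\{1,\mathsf n_h(E)\}.$$
If $\mathsf n_h(E)=0$, the left-hand side is an integer smaller than $1$. So the maximum may be replaced by $\mathsf n_h(E)$.

Integrate the resulting inequality against $\alpha_he^{-\alpha_hE}\,dE$, or let $E\to\infty$ if $\alpha_h=0$. This gives
$$\epsilon_h\le e^{-\alpha_h}D^{-100\Lambda(h+1)}.$$
If $K=D^{10}$, the bound on $\epsilon_h$ in (11) follows. Otherwise the schedule is constant and $\alpha_h=K>D^{10}$. The bound then follows from $e^{-K}\le K^{-10D}$ and $\Lambda(h+1)\le\Lambda H_*\le D$.

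*Step 3: conclusion.* By (7), (10) and (12),
$$|r_h|\le\big(2\epsilon_h+K^{-4(h+1)}\big)B\le K^{-(h+1)}\le\theta^h.$$
Hence $\tau>h$, which completes the induction. ∎

## 4 Proof details for the results of Section 3

### 4.1 Two auxiliary lemmas

The first lemma exploits the independence of the noise across coordinates, although the consensus point couples them.

**Lemma 4.1.** *Let $U_j,u_j$ be random vectors adapted to a filtration $(\mathcal H_j)$, with $U_{j+1}=aU_j+b\,\xi_j\odot(U_j-u_j)$, where $\xi_j$ is standard Gaussian and independent of $\mathcal H_j$. Fix $s\le h$, $t\in\mathbb R$ and $q>0$ with $q\ge t^2/2$, and put $\phi_j(x)=1+ta^{h-j}x+q\theta^{h-j}x^2$. Then*
$$\Phi_j=\exp\Big(-4b^2q\sum_{l=s}^{j-1}\theta^{h-1-l}|u_l|^2\Big)\prod_k\phi_j(U_{j,k})$$
*is positive and satisfies $\mathbb E[\Phi_{j+1}\mid\mathcal H_j]\le\Phi_j$ for $s\le j<h$.*

*Proof.* Since $a^2\le\theta$ and $t^2\le2q$, we have $\phi_j\ge1/2$. Using $(x-u)^2\le2x^2+2u^2$, we find
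$$\mathbb E[\phi_{j+1}(U_{j+1,k})\mid\mathcal H_j]\le\phi_j(U_{j,k})+2b^2q\theta^{h-1-j}u_{j,k}^2\le\phi_j(U_{j,k})\,e^{4b^2q\theta^{h-1-j}u_{j,k}^2}.$$
The coordinates of $U_{j+1}$ are conditionally independent, so these bounds multiply. ∎

**Lemma 4.2.** *Let $x_0\sim\mathcal N(\mu,1)$ and $x_{j+1}=p_j+(a+b\xi_j)(x_j-p_j)$, with independent standard Gaussians $\xi_j$ and deterministic numbers $|p_j|\le R$. There is $c_0=c_0(a,b,\mu)>0$ such that the law of $x_h$ dominates $c_0^{h+1}(1+R)^{-h}$ times Lebesgue measure on $[-1,1]$.*

*Proof.* Let $\varphi$ be the density of $\mathcal N(a,b^2)$. Let $c_0$ be a common lower bound for $\varphi$ on $[-5,5]$ and for the density of $x_0$ on $[-1,1]$. If $x,x'\in[-1,1]$ and $|x-p_j|\ge1/2$, the transition density from $x$ to $x'$ equals
$$\frac1{|x-p_j|}\,\varphi\Big(1+\frac{x'-x}{x-p_j}\Big)\ge\frac{c_0}{1+R}.$$
The set of such $x$ has measure at least $1$, and the claim follows by induction. ∎

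### 4.2 Proof of Proposition 3.3

In this proof, constants depend only on $\gamma$ and $\mu$. We take $c_1\le1$, so that $(1-a)H\le n$ in both parts. Let $(\mathcal F_h)$ be the natural filtration.

*Step 1: dissipation.* Put $S_h=\sum_iw^i_h|Y^i_h-m^y_h|^2$ and $Q_h=\frac1N\sum_i|Y^i_h-m^y_h|^2$. By (4),
$$\mathbb E\big[|Y^i_{h+1}|^2\mid\mathcal F_h\big]=a|Y^i_h|^2+(1-a)|m^y_h|^2-\gamma(1-a)|Y^i_h-m^y_h|^2.$$
By (6), $|m^y_h|^2\le\overline E_h+1-S_h$. Therefore
$$\mathbb E[\overline E_{h+1}\mid\mathcal F_h]\le\overline E_h+(1-a)(1-S_h-\gamma Q_h).$$
Since $\mathbb E\overline E_0=(\mu^2+1)n$, summation gives $(1-a)\sum_{h<H}\mathbb E(S_h+Q_h)\le Cn$. Also, $(\overline E_h+n-h)_{h\le n}$ is a nonnegative supermartingale. So with $C_1=100(\mu^2+2)$,
$$\mathbb P\big(\max_{h\le n}\overline E_h\le C_1n\big)\ge0.99. \tag{13}$$

By (8), both $\mathbb E|\widehat U_h|^2$ and $\mathbb E\langle\mathbf 1,\widehat U_h\rangle^2$ solve $x_{h+1}=a^2x_h+b^2\mathbb EQ_h/N$ with $x_0=n/N$. Thus $x_H+(1-a)\sum_{h<H}x_h\le Cn$.

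Note that $|u_h|^2\le2Q_h+2|\widehat U_h|^2$ and $\sum_iw^i_h|U^i_h|^2=S_h+|u_h|^2$. Setting $R_h=\theta^hn+4b^2\sum_{l<h}\theta^{h-1-l}|u_l|^2$, we conclude from (4) that
$$(1-a)\sum_{h<H}\mathbb E\Big(\sum_iw^i_h|U^i_h|^2+R_h\Big)+\mathbb E\max_{h\le H}R_h+\mathbb E\langle\mathbf 1,\widehat U_H\rangle^2\le Cn. \tag{14}$$

*Step 2: displacement along $\mathbf 1$.* As in [2], we use the inequality $e^{x-x^2/2}\le1+x+x^2/2$. It holds because the derivative of $\log(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. Lemma 4.1 with $s=0$ and $q=t^2/2$ then gives, for $t>0$,
$$\mathbb E\exp\Big(\pm t\langle\mathbf 1,U^i_h\rangle-\tfrac{t^2}2\big(|U^i_h|^2+R_h\big)\Big)\le1.$$
Let $G_h$ be the maximum of $0$ and of these $2N$ exponents. By Jensen's inequality, $\mathbb EG_h\le\log(3N)$. By definition,
$$|\langle\mathbf 1,U^i_h\rangle|\le G_h/t+\tfrac t2\big(|U^i_h|^2+R_h\big)\qquad\text{for all }i. \tag{15}$$
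Let $J=(1-a)\sum_{h<H}|\langle\mathbf 1,u_h\rangle|$. By (8), $|\langle\mathbf 1,Y^0_h\rangle-\mu n|\le J$ for $h\le H$. Averaging (15) with the weights $w_h$ and using (14) gives
$$\mathbb EJ\le(1-a)H\log(3N)/t+Ctn.$$
The choice $t^2=(1+(1-a)H)\log(3N)/n$, together with the last term of (14), proves (i).

*Step 3: individual particles.* Let $J'=J+t^{-1}\sum_{h\le H}G_h+\frac t2\max_{h\le H}R_h$. Under the hypothesis of (ii), $\mathbb EJ'\le(2c_1/t+Ct)n$.

On the event (13) we have $|Y^0_h|^2\le C_1n+1$ for $h\le H$, because $Y^0_h$ is a convex combination of $\mu\mathbf 1$ and earlier points $m^y_j$. Suppose that on this event $|Y^i_h|^2<3n$ for some $i$ and some $h\le H$. Then $|U^i_h|^2\le Cn$, and (15) gives
$$\sqrt3\,n>\langle\mathbf 1,Y^i_h\rangle\ge\mu n-J'-Ctn.$$
Since $\mu\ge3$, this forces $J'\ge n$ when $t$ is small. Choosing first $t$ and then $c_1$ small makes $\mathbb P(J'\ge n)\le0.02$, which proves (ii). ∎

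### 4.3 Proof of Proposition 3.5

If the consensus path is prescribed, the particles are independent and so are their coordinates. We prove the estimate in that situation, and transfer it by a law of large numbers that is uniform over all paths.

We use the following form of the relative deviation inequalities [7, Section 3], combined with Sauer's lemma. Let $P_N$ be the empirical measure of $N$ independent samples from $P$. For a class of sets of VC dimension at most $\mathsf v$, put $\Gamma=\mathsf v\log(2N+1)+\log(4/\delta)$. With probability at least $1-2\delta$, every set in the class satisfies
$$P-P_N\le2\sqrt{P\Gamma/N}\qquad\text{and}\qquad P_N-P\le2\sqrt{P_N\Gamma/N}.$$
These imply
$$NP\le2NP_N+4\Gamma,\qquad NP_N\le2NP+4\Gamma. \tag{16}$$

Fix $h\le H$. The samples are $\omega^i=(Y^i_0,\xi^{i,y}_0,\dots,\xi^{i,y}_{h-1})$. For a deterministic path $\mathbf p\in(\mathbb R^n)^h$, let $Y_h(\omega;\mathbf p)$ be the result of the $y$-part of (5) with centers $\mathbf p$.

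This is affine in $\mathbf p$, so $E-|Y_h(\omega;\mathbf p)|^2$ is a polynomial of degree at most two in $(\mathbf p,E)$. As functions of $\omega$, these expressions lie in a vector space of dimension at most $(nh+2)^2$. That number bounds the VC dimension of the sets $\{\omega:|Y_h(\omega;\mathbf p)|^2\le E\}$ [8, Chapter 13]. With $\delta=D^{-2}$ we get $\Gamma\le D^6$. Hence, with probability at least $0.99$, (16) holds for all these sets and all $h\le H$.

Now fix a path with entries in $[-D,D]$. Write $Y=Y_h(\,\cdot\,;\mathbf p)$ and $F(E)=P(|Y|^2\le E)$. The coordinates of $Y$ are independent, and Lemma 4.2 gives $P(|Y_k|\le1)\ge D^{-2(h+1)}$.

Let $E\ge2n$. If $E<|Y|^2\le E+1$, then some coordinate has $Y_k^2>2$, so that $|Y|^2-Y_k^2\le E-1$. By independence,
$$P(|Y|^2-Y_k^2\le E-1)\,P(|Y_k|\le1)\le F(E).$$
Summing over $k$ yields $F(E+1)\le(1+nD^{2(h+1)})F(E)$.

On the event of Proposition 3.3(ii), the realized path has entries in $[-D,D]$ by (6). Since (16) holds for all paths simultaneously, it holds for the realized one. For $E\ge2n$ we obtain
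$$\mathsf n_h(E+1)\le2\big(1+nD^{2(h+1)}\big)\big(2\mathsf n_h(E)+4D^6\big)+4D^6\le D^{10(h+1)}\max\{1,\mathsf n_h(E)\}.$$
For $E<2n$, the same event gives $\mathsf n_h(E+1)=0$. ∎

### 4.4 Proof of Proposition 3.6

Let $\mathcal G_{-1}$ be generated by all $Y^i_0$ and all $\xi^{i,y}_l$, $l\ge0$. For $j\ge0$, let $\mathcal G_j$ be generated in addition by all $Z^i_0$ and all $\xi^{i,z}_l$ with $l<j$.

The configuration $Y_s$ is $\mathcal G_{s-1}$-measurable, and $s(\cdot)$ is nondecreasing. Hence $\tilde w_0,\dots,\tilde w_h$ and $\operatorname{rk}_h$ are $\mathcal G_{s(h)-1}$-measurable. The choice of $\Lambda$ gives
$$\theta^{h-s(h)}D^{9s(h)}\le\theta^{h/2}. \tag{17}$$

*Step 1: contraction.* Let $(Z'^i_j)_{0\le i\le N}$ have the same initial data and noise as $(Z^i_j)$, but the centers
$$m'_j=\sum_i\tilde w^i_jZ'^i_j+r_j\mathbb 1_{\{j<\tau\}}.$$
Then $Z'_j=Z_j$ and $m'_j=m^z_j$ for $j<\tau$. Fix $h$, and write $s=s(h)$ and $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal G_{s-1}]$. For $s\le j\le h$ set
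$$\Delta_j^2=\max_{0\le i,l\le N}\mathbb E'|Z'^i_j-Z'^l_j|^2.$$
The weights are constants under $\mathbb E'$. Minkowski's inequality therefore gives $\mathbb E'|Z'^i_j-m'_j|^2\le(\Delta_j+\theta^j)^2$. Distinct particles have independent noise, so
$$\Delta_{j+1}^2\le a^2\Delta_j^2+2b^2(\Delta_j+\theta^j)^2\le\theta(\Delta_j+\theta^j)^2.$$
Consequently,
$$\Delta_h\le\theta^{(h-s)/2}\Delta_s+\theta^{h/2}/(1-\sqrt\theta).$$

If $s=0$, then $\Delta_0^2\le2\mathbf d$. If $s\ge1$, we use the pathwise bound
$$1+\operatorname{diam}Z'_{j+1}\le\big(1+\max_i\|\xi^{i,z}_j\|_\infty\big)\big(1+\operatorname{diam}Z'_j\big).$$
The first factors are independent, with second moments at most $C\log(2N\mathbf d)\le D^2$. Likewise $\mathbb E(1+\operatorname{diam}Z'_0)^2\le D^3$. Thus $\mathbb E\Delta_s^2\le D^{2s+3}\le D^{9s}$. In both cases, (17) yields
$$\mathbb E\Delta_h^2\le C(\theta)\,\mathbf d\,\theta^{h/2}. \tag{18}$$

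Since the reference particle is included in $\Delta_h$,
$$\mathbb E\big[\mathbb 1_{\{h<\tau\}}(|v_h|^2+|\widehat V_h|^2)\big]\le2\,\mathbb E(\Delta_h+\theta^h)^2\le C(\theta)\,\mathbf d\,\beta^{2h}.$$
By Markov's inequality there is $A=A(\theta)\ge1$ such that, with probability at least $0.99$,
$$\sum_{h<\tau}\beta^{-h}\big(|v_h|^2+|\widehat V_h|^2\big)\le A\mathbf d. \tag{19}$$

Put $A'=\sqrt{A/(1-\beta)}$ and $\mu_0=\max\{4A'+2,\ 4e^{1/\beta}\sqrt{A/\beta}\}$. On the event
$$\mathcal A_h=\Big\{\sum_{j<h}\beta^{-j}|v_j|^2\le A\mathbf d\Big\},$$
equation (8) and the Cauchy–Schwarz inequality give $|Z^0_h-\mu\mathbf 1|\le A'\sqrt{\mathbf d}$. The bound (19) implies $\mathcal A_h$ for all $h\le\tau$. For $h<\tau$ it therefore places $m^z_h$ and $\widehat Z_h$ within Euclidean distance $2A'\sqrt{\mathbf d}$ of $\mu\mathbf 1$. Their sup-norms are then at least $\mu-2A'\ge\mu/2$, which is (i).

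*Step 2: visits to the well.* Fix $i$ and $h$, and let $s=s(h)$. Apply Lemma 4.1 to $V^i$ and $(\mathcal G_j)$, with $t=0$ and $q=\beta^{-h}/A$.

Let $\mathcal B_h=\{\max_l|V^l_s|\le2D^{2(s+1)}\}$. This event belongs to $\mathcal G_s$ and contains $\Omega_0$. We have $\mathbb E'[\mathbb 1_{\mathcal B_h}\Phi_s]\le2^{\mathbf d}$. For $s=0$ this holds because $V^i_0$ is standard Gaussian. For $s\ge1$, each factor of $\Phi_s$ is at most $2$ on $\mathcal B_h$ by (17).

On $\mathcal A_h$, the exponential factor in $\Phi_h$ is at least $e^{-\mathbf d/\beta}$, and at least half of the coordinates of $Z^0_h$ are at least $\mu-2A'$. If also $i\in\mathcal I_h$, then $|V^i_{h,k}|\ge\mu/2$ in these coordinates. Hence $\Phi_h\ge e^{-\mathbf d/\beta}(q\mu^2/4)^{\mathbf d/2}$, and Markov's inequality gives
$$\mathbb P\big(\mathcal A_h\cap\mathcal B_h\cap\{i\in\mathcal I_h\}\mid\mathcal G_{s-1}\big)\le\big(16Ae^{2/\beta}\beta^h/\mu^2\big)^{\mathbf d/2}\le\pi_h^2.$$
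The ranks are $\mathcal G_{s-1}$-measurable, so
$$\mathbb E\Big[\mathbb 1_{\mathcal A_h\cap\mathcal B_h}\sum_{i\in\mathcal I_h}\frac1{\operatorname{rk}_h(i)}\Big]\le(1+\log N)\pi_h^2.$$
The probability that $\Omega_0$ and (19) hold while (ii) fails is thus at most $(1+D)\sum_h\pi_h$. This is below $0.01$ because $\mathbf d\ge\log^2D$. ∎

**Remark 4.3.** By (18), $\sum_{h,i}\mathbb E|Z'^i_h-Z'^0_h|^2\le CN\mathbf d$. On the event used in Section 3.3, all particles therefore stay in $\{|z|\le e^D\}$ forever, apart from a further probability of at most $0.01$. So Theorem 3.1 remains true if $(|z|-e^D)_+^2$ is added to $g$. The modified objective satisfies all of [4, Assumption 2.5], with a radius in W3 that depends on $D$.

### 4.5 Proof of Theorem 3.2

We construct a mean-field trajectory that descends slowly enough for a finite swarm to follow it. Set
$$\eta=\tfrac14(1-\sqrt\theta)\sqrt{\mathbf d'/D},\qquad\varrho=1-(1-a)\eta.$$
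Then $1/D\le\eta\le1/2$ and $\varrho\ge\max\{1/2,\sqrt\theta\}$.

Let $h_0$ be the least integer with $\theta^{h_0}\le D^{-2}$ and $2^{h_0}\ge2D$. Let $h_1$ be the least integer with $\mu\varrho^{h_1}\le D^{-2}$. Put $H=h_0+2h_1$, so that
$$\log D\le H\le C\sqrt{D/\mathbf d'}\,\log D\le C\sqrt D.$$

Let $\overline X_h=(\overline Y_h,\overline Z_h)$ solve (5), with $\overline X_0\sim\rho_0$ and deterministic centers $\overline m_h=(p_h\mathbf 1,\overline m^z_h)$ specified below. Its coordinates are independent.

*Step 1: the parabola.* Let $y_h=\mu\varrho^{(h-h_0)_+}$. Set $p_h=y_h$ for $h<h_0$, and $p_h=(1-\eta)y_h$ otherwise. Each coordinate of $\overline Y_h$ then has mean $y_h$. Let $W_h$ be one such coordinate divided by $y_h$. If $n=0$, we use an auxiliary coordinate with the same law, only to define the schedule.

We have $\operatorname{Var}W_{h_0}\le\theta^{h_0}\le\eta^2$. Inductively, for $h\ge h_0$,
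$$\operatorname{Var}W_{h+1}=\varrho^{-2}\big((a^2+b^2)\operatorname{Var}W_h+b^2\eta^2\big)\le\eta^2.$$
We claim that
$$\mathbb P(|W_h|\le1/4)\ge D^{-C}\qquad\text{for all }h\ge h_0. \tag{20}$$
For $h\le2h_0$ this follows from Lemma 4.2, since $y_h\ge2^{-h_0}\ge D^{-C}$.

For $h>2h_0$, put $j=h-1-h_0$ and $T_l=W_l-(1-\eta)$. Then
$$T_{l+1}=\varrho^{-1}\big((a+b\xi_l)T_l+(1-\eta)(1-\varrho)\big).$$
The variable $T_j$ has mean $\eta$ and variance at most $\eta^2$. Cantelli's inequality gives $\mathbb P(\eta/2\le T_j\le4\eta)\ge1/10$.

With probability $c^{h_0}\ge D^{-C}$, the next $h_0$ multipliers $a+b\xi_l$ all lie in $[2,3]$. In that case $2T_l\le T_{l+1}\le10T_l$ at each of these steps, and so $1\le T_{h-1}\le D^C$. Then $|W_h|\le1/4$ whenever the last multiplier falls into a certain subinterval of $[-2,2]$ of length $\varrho/(2T_{h-1})$. This proves (20).

*Step 2: the schedule.* Fix $h_0\le h\le H$, and write $W=W_h$ and $\omega=e^{-tW^2}/\mathbb Ee^{-tW^2}$. Since $\mathbb E[\omega\log\omega]\ge0$, (20) gives
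$$\mathbb E[\omega W^2]\le-t^{-1}\log\mathbb Ee^{-tW^2}\le\tfrac1{16}+Ct^{-1}\log D.$$
Thus $\mathbb E[\omega W]$ equals $1$ at $t=0$ and is at most $1/2$ at some $t\le C\log D$. By continuity we can fix $t=t_h\le C\log D$ with $\mathbb E[\omega W]=1-\eta$.

Define $\alpha_h=t_h/y_h^2$ for $h_0\le h\le H$, and $\alpha_h=0$ otherwise. For every $h\le H$, the weighted mean of a coordinate of $\overline Y_h$ is then exactly $p_h$. Since $y_H\ge cD^{-4}$, we have $\alpha_h\le D^9$.

We record two further properties. By Jensen's inequality,
$$\log\omega\le t_h(\eta+\zeta),\qquad\text{where }\zeta=(1-W^2)_+\in[0,1].$$
The association inequality gives $\mathbb E[\omega(|W|-1)_+]\le\mathbb E|W-1|\le\eta$. Hence $\mathbb E[\omega\zeta]\le2\,\mathbb E[\omega(1-W)_+]\le4\eta$, and
$$\mathbb E[\omega e^\zeta]\le e^{8\eta}. \tag{21}$$
Next, $\eta=|\operatorname{Cov}(\omega,W)|\le\eta\sqrt{\operatorname{Var}\omega}$ implies $2\le\mathbb E\omega^2\le e^{2t_h}$. So $t_h\ge1/3$, and $\alpha_h\ge D^4/3$ for $h_0+h_1\le h\le H$.

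*Step 3: the well.* This step is void if $\mathbf d=0$. Put $\mathcal Z_h=\mathbb Ee^{-\alpha_hg(\overline Z_h)}$ and define recursively
$$\overline m^z_h=\frac{\mathbb E\big[\overline Z_he^{-\alpha_hg(\overline Z_h)}\big]}{\mathcal Z_h}=\frac{e^{-\alpha_h}\mathbb E\overline Z_h+\mathbb E\big[\overline Z_h(e^{-\alpha_hg(\overline Z_h)}-e^{-\alpha_h})\big]}{\mathcal Z_h}.$$
This is a convex combination of $\mathbb E\overline Z_h$ and a point of $[-1,1]^{\mathbf d}$. Since $\mathbb E\overline Z_{h+1}=a\,\mathbb E\overline Z_h+(1-a)\overline m^z_h$, both $\overline m^z_h$ and $\mathbb E\overline Z_h$ stay in $[-\mu,\mu]^{\mathbf d}$. Lemma 4.2 now gives, for $h\le H$,
$$\mathcal Z_h\ge e^{-1}\,\mathbb P(\|\overline Z_h\|_\infty\le D^{-9})\ge e^{-C\mathbf d'H}. \tag{22}$$
As in Step 2, the weighted mean of $g$ is at most $-\alpha_h^{-1}\log\mathcal Z_h$. Since $\mathbf d'H\le CD\log D$, for $h_0+h_1\le h\le H$ we get
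$$\|\overline m^z_h\|_\infty\le\mu e^{-\alpha_h}/\mathcal Z_h-\alpha_h^{-1}\log\mathcal Z_h\le D^{-2}.$$
Using $a\le\varrho$ and $y_H\le D^{-2}$, we conclude that
$$\|\mathbb E\overline X_H\|_\infty\le2D^{-2}. \tag{23}$$

*Step 4: sampling.* Let $\psi_h=e^{-\alpha_h\mathcal E}/\mathbb Ee^{-\alpha_h\mathcal E(\overline X_h)}$. In the expectations below, functions are evaluated at $\overline X_h$. By independence of the blocks, $\mathbb E[\psi_h\overline X_h]=\overline m_h$, as in [4, Lemma 4.1].

All centers lie in $[-\mu,\mu]^D$ and $a^2+b^2<1$, so $\mathbb E|\overline X_h|^2\le CD$. We also have $\mathbb E[\psi_h|\overline X_h|^2]\le CD$. For the $y$-part this follows from the association inequality. For the $z$-part it follows from $e^{-\alpha_hg}/\mathcal Z_h\le1$ outside the cube.

Let $\kappa=40H\log D$. Under the law reweighted by $\psi_h$, the $n$ copies of $\zeta$ are independent. By (21), their sum exceeds $8n\eta+\kappa$ with probability at most $e^{-\kappa}$. Together with (22), this gives $\mathbb E[\psi_h\mathbb 1_{\{\psi_h>M\}}]\le e^{-\kappa}$ for all $h\le H$, where
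$$\log M=C(n\eta+\kappa)\log D+C\mathbf d'H\le C\sqrt{D\mathbf d'}\,\log D.$$
Take $N=\lceil Me^\kappa\rceil$, which obeys the bound in the theorem.

Let $\overline X^i$ be the independent copies of $\overline X$ that share the initial data and the noise of the particles $X^i$. Following [6], we split according to whether $\psi_h\le M$. A variance bound for the first part and the Cauchy–Schwarz inequality for the second give
$$\mathbb E\Big|\frac1N\sum_i(\psi_hf)(\overline X^i_h)-\mathbb E[\psi_hf]\Big|\le\Big(\sqrt{M/N}+2e^{-\kappa/2}\Big)\sqrt{\mathbb E[\psi_h|f|^2]}\le3D^{-20H}\sqrt{\mathbb E[\psi_h|f|^2]}.$$
We apply this to $f=1$ and to $f(x)=x-\overline m_h$, and we apply Markov's inequality to $\frac1N\sum_i\psi_h(\overline X^i_h)|\overline X^i_h|^2$. Since $H\le C\sqrt D$, with probability at least $0.99$ the weights $\overline w_h$ of the copies satisfy
$$\Big|\sum_i\overline w^i_h\overline X^i_h-\overline m_h\Big|\le D^{-19H},\qquad\sum_i\overline w^i_h|\overline X^i_h|^2\le2D^2\qquad\text{for all }h\le H. \tag{24}$$

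*Step 5: the particle system.* We work on the intersection of $\Omega_0$ and (24). The copies also obey (7). Let $\delta_h=\max_i|X^i_h-\overline X^i_h|$, so that $\delta_0=0$. As long as $\delta_h\le D^{1-5H}$, Lemma 2.2 applies and gives $|m_h-\overline m_h|\le D^{12}\delta_h+D^{-19H}$. By (5),
$$\delta_{h+1}\le D^{14}\delta_h+D^{1-19H}.$$
Hence $\delta_h\le D^{14h+1-19H}\le D^{1-5H}$ for all $h\le H$.

Finally, the average of the $\overline X^i_H$ has mean square distance at most $CD/N$ from $\mathbb E\overline X_H$. It therefore lies within $D^{-2}$ of it with probability at least $0.99$. Together with (23), this gives $\|\widehat X_H\|_\infty\le4D^{-2}\le1/D$ with probability at least $9/10$. ∎

## 5 Conclusions

The components of a separable objective evolve independently under mean-field anisotropic CBO, but in a finite swarm they compete for the same weights. We have determined the cost of this competition for a parabola and one well. For a fixed step size, weak noise, a large initial offset and $C\log^2D\le\mathbf d\le D/2$, the logarithm of the least number of particles over admissible schedules is $\sqrt{D\mathbf d}$, up to a factor of order $\log D$. In this regime, no guarantee for a single run of (1) on all separable objectives can have an exponent of smaller order than $\sqrt{D\mathbf d}$, even when the noise is perfectly aligned with the blocks.

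Several questions remain open. Theorem 3.1 does not cover bounded $\mathbf d$, step sizes that vanish with $D$, adaptive schedules or restarts. It also does not cover $\sigma^2\ge\lambda$, the range used for anisotropic CBO in the experiments of [4], where the contraction argument of Section 4.4 fails. Theorem 3.2 uses a schedule tailored to (3), and we do not know whether its exponent can be attained with constant $\alpha$, or for every separable objective.
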